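\documentclass{article}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\N}{\mathcal N}
\newcommand{\nat}{\mathbb N}
\newcommand{\B}{\boldsymbol{B}}
\newcommand{\op}{\mathsf{op}}
\newcommand{\Cg}{\mathsf{C}}
\newcommand{\Ng}{\mathsf{N}}

\begin{document}

\title{Strategic silence on undirected networks:\\
a dichotomy for partisan games of influence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In a game of influence, the agents of a social network repeatedly choose
whether to reveal or hide their opinions, and then simultaneously aggregate what
they hear. We study these games for one binary issue, partisan goals (each agent
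wants one of the two opinions to spread), and aggregation rules that are
anonymous, neutral, monotone and ignore silent neighbours. Revealing only the
favoured opinion is then an equilibrium on every network. We classify all sets
of such rules by the behaviour of this equilibrium on undirected networks. If
every rule is a majority with a fixed margin, or every rule is unanimity with a
quorum, then opinions enter a cycle of length at most two after a number of
rounds linear in the size of the network, and one can decide in polynomial time
whether a coalition can force consensus on a given opinion. For every other set
of rules, cycles can be exponentially long and the same problem is
PSPACE-complete, even for bounded degree and bounded treewidth. The second case
includes every proportional quota strictly between one half and one, as well as
the mixture of simple majority with unanimity. Under full disclosure, all these
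rules have period at most two.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

An individual can only be influenced by the opinions that others choose to
express. Most models of opinion diffusion assume that everybody always speaks,
and under this assumption mutual influence is well understood. When the agents
of an undirected network simultaneously apply threshold rules, their opinions
soon become constant or alternate between two profiles
\cite{GolesOlivos,PoljakSura,GolesEtAl1985}. This \emph{period-two law} holds
whatever the thresholds are, and it makes the outcome easy to predict.

Grandi, Lorini and Perrussel \cite{GLP2016} removed the assumption. In their
\emph{games of influence}, agents have goals about the future opinions of
others, and pursue them by revealing or hiding their own opinion. They may not
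lie. The questions raised there are on which networks an equilibrium exists, who
has the power to impose an opinion, how hard such matters are to decide, and
what happens for aggregation rules other than unanimity.

We address these questions for a single binary issue and \emph{partisan} goals.
This means that every agent favours one of the two opinions, and her goal can
only be helped when more agents hold it. The consensus goals of \cite{GLP2016}
are of this kind. We allow every aggregation rule that is anonymous, neutral and
monotone, and that ignores the neighbours who are silent.

The strategic part of the problem has a short solution. On every network it is
an equilibrium for each agent to speak exactly when she holds the opinion that
she favours. The run of opinions induced by this \emph{partisan equilibrium}
also determines which partisan goals either camp can force
(Theorem~\ref{thm:game}).

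Our main result, Theorem~\ref{thm:main}, describes this run on undirected
networks. The period-two law survives strategic silence in exactly two cases:
\begin{itemize}[nosep]
\item every agent changes her mind when the voices against her outnumber the
voices with her by a fixed margin; or
\item every agent changes her mind when she hears enough voices against her and
none with her.
\end{itemize}
In both cases the margin or quorum may vary between agents, and the power of a
coalition can be computed in polynomial time. Every other set of rules admits
networks of bounded degree and treewidth with exponentially long cycles, and
makes it PSPACE-complete to decide whether a coalition can force consensus on a
given opinion. The statements about coalitions do not depend on a choice of
equilibrium.

Thus simple majority and unanimity are both predictable, while no proportional
quota between them is, and neither is their mixture. Very small changes to a
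rule matter. It is enough to amend simple majority so that an agent is never
convinced by one voice alone.

\subsection*{Related work and paper outline}

Games of influence build on propositional opinion diffusion \cite{GLP2015}. For
the unanimity rule, \cite{GLP2016} obtains equilibria on complete networks whose
agents share a consensus goal. The later versions with Novaro
\cite{GLNP2017,GLNP2021} study solution concepts for unanimity on simple
networks, such as certain acyclic graphs, and bound the complexity of strategic
reasoning on arbitrary ones; see also \cite{Belardinelli}. These papers allow
several issues and more general goals than we do. Disclosing only favourable
evidence is a familiar idea in economics \cite{Milgrom}, known as sanitisation
\cite{Shin}, and Theorem~\ref{thm:game} is a monotonicity argument of that kind.
Silence caused by social pressure is studied in \cite{Gaisbauer,Aranda}, and
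strategic messages about continuous opinions in \cite{Munif}. Our axioms on
rules are in the tradition of May \cite{May}, and margin rules have a static
axiomatisation in \cite{Llamazares}.

The period-two law is due to Goles and Olivos \cite{GolesOlivos} and to Poljak
and S\r{u}ra \cite{PoljakSura}. It also holds on signed graphs, for which see
\cite{GolesEtAl2023}. Our result for margin rules is a direct application of its
energy function \cite{GolesEtAl1985}; unanimity needs a further argument. The
closest hardness result is that of Chistikov \emph{et al.} \cite{Chistikov}, who
prove that convergence of majority diffusion is PSPACE-complete on
\emph{directed} networks. On undirected networks, long cycles or hardness have
been obtained from partly asynchronous schedules \cite{GolesEtAl2016,RiosWilson},
very large weights \cite{Orponen}, or non-monotone rules
\cite{Barrett,Haslegrave}. Our networks are unweighted and synchronous, and our
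rules are monotone. We borrow the use of oscillating subnetworks as clocks from
this literature, the idea of an alarm that ends a simulation in consensus from
\cite{Chistikov}, and the principle of computing without duplicating signals
from conservative logic \cite{FredkinToffoli}.

Section~\ref{sec:diffusion} defines the diffusion process and the class of
rules. Section~\ref{sec:games} introduces partisan games and solves them.
Section~\ref{sec:tame} proves the period-two law for margin and unanimity rules.
Section~\ref{sec:complexity} shows that all other sets of rules simulate
space-bounded computation, and states the dichotomy.
Section~\ref{sec:conclusions} discusses the assumptions.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Opinion diffusion}\label{sec:diffusion}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We use the model of \cite{GLP2016} with one issue $p$. Throughout,
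$\nat=\{0,1,\dots\}$, and $[\psi]$ is $1$ if the statement $\psi$ is true and
$0$ otherwise.

\subsection{Private and public opinions}

Let $\N$ be a set of $n$ agents. Agent $i$ has a \emph{private opinion}
$B_i\in\{0,1\}$ on $p$, and $\B=(B_i)_{i\in\N}$ is the opinion profile. Profiles
are ordered coordinatewise.

\begin{definition}[network]
A \emph{network} is an irreflexive relation $E\subseteq\N\times\N$. If
$(j,i)\in E$, then $j$ is an \emph{influencer} of $i$. The network is
\emph{undirected} if $E$ is symmetric, and we then speak of \emph{neighbours}.
\end{definition}

In each round, all agents simultaneously choose between $\mathsf{reveal}$ and
$\mathsf{hide}$. The \emph{public opinion} $P_i$ is $B_i$ in the first case and
$?$ in the second. (With one issue, the action $\mathsf{skip}$ of
\cite{GLP2016} always has the effect of one of these two.) Every agent hears her
influencers who reveal, and all agents update their private opinions at the same
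time. The resulting sequence $\B(0),\B(1),\dots$ is called a \emph{run}.

\subsection{Aggregation rules}

An aggregation procedure that is anonymous and ignores silent influencers is a
function $F(b,u,v)\in\{0,1\}$. It gives the new opinion of an agent who holds
$b$, hears $u$ voices for $1$, and hears $v$ voices for $0$. It is
\emph{neutral} if $F(1-b,v,u)=1-F(b,u,v)$. It is \emph{monotone} if it is
nondecreasing in $b$ and $u$, and nonincreasing in $v$. Such procedures have a
convenient description.

\begin{definition}[rule]
A \emph{rule} is a nondecreasing function $\theta:\nat\to\nat\cup\{\infty\}$
with $\theta(a)>a$ for all $a$. An agent with rule $\theta$ who hears $a$
agreeing and $d$ disagreeing voices changes her opinion if and only if
$d\ge\theta(a)$. That is, she uses the procedure
\[
F_\theta(0,u,v)=[u\ge\theta(v)],\qquad F_\theta(1,u,v)=[v<\theta(u)].
\]
\end{definition}

The procedures $F_\theta$ are exactly the neutral and monotone ones. Indeed,
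$F_\theta$ is clearly neutral and monotone in $u$ and $v$, and it is monotone in
$b$ because $u\ge\theta(v)$ implies $v<u<\theta(u)$. Conversely, given $F$, put
$\theta(v)=\inf\{u:F(0,u,v)=1\}$. This function is nondecreasing, and
$\theta(a)>a$ because $F(0,a,a)\le F(1,a,a)=1-F(0,a,a)$. Neutrality then gives
$F=F_\theta$. We will often use that, for either value of $b$,
\begin{equation}\label{eq:force}
u\ge\theta(v)\ \Rightarrow\ F_\theta(b,u,v)=1,
\qquad
v\ge\theta(u)\ \Rightarrow\ F_\theta(b,u,v)=0.
\end{equation}
Each agent $i$ has her own rule $\theta_i$.

\begin{definition}[margin, unanimity, tame]
Let $k\in\{1,2,\dots\}\cup\{\infty\}$. The \emph{margin rule} with margin $k$ is
$\theta(a)=a+k$. The \emph{unanimity rule} with quorum $k$ has $\theta(0)=k$,
and $\theta(a)=\infty$ for $a\ge1$. A set of rules is \emph{tame} if it contains
only margin rules or only unanimity rules.
\end{definition}

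\begin{example}
Margin $1$ is \emph{simple majority}. Quorum $1$ is \emph{simple unanimity}, the
procedure used in \cite{GLP2016}. The value $k=\infty$ gives, in both families,
an agent who never changes her mind.

An agent who yields when more than a fraction $q$ of the voices disagree with
her has the rule $\theta(a)=\lfloor qa/(1-q)\rfloor+1$. For $1/2<q<1$ it belongs
to neither family. The same is true of $\theta(a)=\max(2,a+1)$, which differs
from simple majority only when exactly one voice is heard.
\end{example}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Games of influence with partisan goals}\label{sec:games}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Goals and strategies}

A \emph{goal} is a set of runs. We compare runs at every time and for every
agent, and call a goal \emph{increasing} if it is closed upwards and
\emph{decreasing} if it is closed downwards. Let the atom $\op(j,p)$ express
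$B_j=1$. Every \emph{positive} $\mathsf{LTL}$ formula, built from these atoms
with $\wedge,\vee,\mathsf X,\mathsf U,\mathsf F$ and $\mathsf G$, defines an
increasing goal. Our main example is the \emph{consensus goal}
\[
\gamma^{+}=\mathsf F\bigwedge_{j\in\N}\op(j,p).
\]

\begin{definition}[partisan game]
A \emph{partisan game} consists of a network, a rule and a goal for each agent,
an initial profile $\B(0)$, and a partition of the agents into two \emph{camps}
$\N_0$ and $\N_1$. The goals of agents in $\N_1$ are increasing, and those of
agents in $\N_0$ are decreasing.
\end{definition}

A camp may be empty, and its members may have different goals. As in
\cite{GLP2016}, goals stay fixed when opinions change.

A \emph{strategy} chooses an action as a function of the history of opinions and
actions. All strategies are pure. A profile of strategies is a \emph{Nash
equilibrium} if no agent whose goal fails can achieve it by changing only her
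own strategy. A coalition has a \emph{winning strategy} for a goal if its
members have strategies that achieve the goal against all strategies of the
other agents.

\begin{definition}[partisan strategy]
The \emph{partisan strategy} of an agent $i\in\N_b$ reveals if $B_i=b$ and hides
otherwise. The \emph{partisan run} is the run obtained when every agent uses her
partisan strategy. We write $\Phi(\B)$ for the profile that follows $\B$ in such
a run.
\end{definition}

A partisan agent needs to know only her own current opinion. Her strategy is
therefore available under the incomplete information of \cite{GLP2016}, although
we let deviating agents see everything.

\begin{example}
Three agents on an undirected path use simple unanimity and share the goal
$\gamma^+$. Let $\B(0)=(1,0,0)$. If all of them reveal, the next profile is
$(0,0,0)$ and the goal fails. In the partisan run only the first agent speaks
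initially, and the next two profiles are $(1,1,0)$ and $(1,1,1)$.
\end{example}

\subsection{Solution concepts}

\begin{lemma}\label{lem:compare}
Let $\B\le\B'$. If the agents of $\N_0$ act as partisans at $\B$, then the next
profile is at most $\Phi(\B')$, whatever the agents of $\N_1$ do. The same holds
with the camps exchanged and the inequalities reversed.
\end{lemma}

\begin{proof}
Order public opinions by $0<{?}<1$. By monotonicity of the rules, the next
profile is a nondecreasing function of the current private and public opinions.
Of the two public opinions available to her, a partisan in $\N_1$ chooses the
larger and a partisan in $\N_0$ the smaller. Both choices are nondecreasing in
the private opinion. Hence every public opinion at $\B$ is at most the one
chosen by the same agent as a partisan at $\B'$.
\end{proof}

\begin{theorem}\label{thm:game}
The following hold in every partisan game, on a directed or undirected network.
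\begin{enumerate}[nosep,label=$(\roman*)$]
\item The partisan strategies form a Nash equilibrium. Moreover, no joint
deviation within one camp makes a failed goal of that camp succeed.
\item The coalition $\N_1$ has a winning strategy for an increasing goal if and
only if the partisan run satisfies that goal.
\item Let $0<\delta<1$. Suppose that $\N_1$ acts as one player maximising
$U=\sum_t\delta^t\sum_jB_j(t)$, and $\N_0$ as one player minimising $U$. Then
every pure equilibrium of this zero-sum game induces the partisan run.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\B^*$ be the partisan run. By Lemma~\ref{lem:compare} and induction, every
run in which $\N_0$ is partisan is at most $\B^*$, and every run in which $\N_1$
is partisan is at least $\B^*$. This proves $(i)$ and $(ii)$.

For $(iii)$, let $\B$ be the run of an equilibrium. Either camp could deviate to
its partisan strategies, so $U(\B)=U(\B^*)$. Suppose that the two runs first
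differ at time $t+1$. By symmetry, assume $B_j(t+1)<B^*_j(t+1)$ for some $j$.
Let $\N_0$ keep its strategies before round $t$ and become partisan from round
$t$ on, and call the new run $\B'$. Lemma~\ref{lem:compare} gives $\B'\le\B^*$.
In round $t$ the public opinions of $\N_1$ are unchanged and those of $\N_0$ do
not increase, so $B'_j(t+1)\le B_j(t+1)<B_j^*(t+1)$. Thus $U(\B')<U(\B)$, a
contradiction.
\end{proof}

Part $(ii)$ holds, with the same proof, for any class of strategies that
contains the partisan ones, including the state-based strategies of
\cite{GLP2016}. The game between individual agents may have other Nash
equilibria, about which we make no claim.

\subsection{Speaking and silence}

From now on networks are undirected. Two neighbours are \emph{friends} if they
are in the same camp and \emph{enemies} otherwise, and we call the edge between
them \emph{friendly} or \emph{hostile}. In the partisan run, let the
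\emph{state} $x_i(t)$ be $1$ if $i$ speaks in round $t$ and $0$ if she is
silent. So $x_i=B_i$ on $\N_1$ and $x_i=1-B_i$ on $\N_0$.

Let $f$ and $e$ be the numbers of friends and enemies of $i$ who speak in round
$t$. A speaking agent announces the opinion of her camp, so neutrality gives
\begin{equation}\label{eq:voice}
x_i(t+1)=F_{\theta_i}\bigl(x_i(t),f,e\bigr).
\end{equation}
In words, a silent agent \emph{starts} speaking if and only if
$f\ge\theta_i(e)$, and a speaking agent \emph{stops} if and only if
$e\ge\theta_i(f)$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Aggregation rules and the period-two law}\label{sec:tame}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We need the energy argument of \cite{GolesEtAl1985} in a form that tolerates one
exception per agent.

\begin{lemma}\label{lem:energy}
Let $W$ be a symmetric integer $n\times n$ matrix, let $k_1,\dots,k_n$ be
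integers, and put $S=n+\sum_{i,j}|W_{ij}|+\sum_i|k_i|$. Let $y(0),y(1),\dots$ be
a sequence in $\{0,1\}^n$. Call $(i,t)$ a \emph{change} if
$y_i(t+2)\ne y_i(t)$, and call the change \emph{regular} if
\[
y_i(t+2)=\bigl[(Wy(t+1))_i\ge k_i\bigr].
\]
If each $i$ has at most one irregular change, then there are at most $11S$
changes.
\end{lemma}

\begin{proof}
Let $\Psi(t)=2\,y(t)^{\top}Wy(t+1)-\sum_i(2k_i-1)(y_i(t)+y_i(t+1))$, so that
$|\Psi(t)|\le4S$. By symmetry of $W$,
\[
\Psi(t+1)-\Psi(t)=\sum_i\bigl(y_i(t+2)-y_i(t)\bigr)
\bigl(2(Wy(t+1))_i-2k_i+1\bigr).
\]
Only changes contribute to this sum, and a regular change contributes at least
$1$. Over all times, the irregular changes contribute at least $-2S$. So there
are at most $10S$ regular changes, and at most $n$ irregular ones.
\end{proof}

We say that a run \emph{settles by time $T$} if $\B(t+2)=\B(t)$ for all
$t\ge T$. When each profile determines the next, the times with
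$\B(t+2)\ne\B(t)$ form an initial segment, so it suffices to count them. We
first record the classical situation in which nobody is silent.

\begin{proposition}\label{prop:full}
If all agents always reveal, then for arbitrary rules every run on an undirected
network settles by time $O(n+|E|)$.
\end{proposition}

\begin{proof}
For an agent $i$ of degree $d$, we have $F_{\theta_i}(b,u,d-u)=[u\ge\tau_b]$ for
some $\tau_0,\tau_1\in\{0,\dots,d+1\}$. This equals
$[u+(\tau_0-\tau_1)b\ge\tau_0]$. Apply Lemma~\ref{lem:energy} to $y=\B$, with
$k_i=\tau_0$, $W_{ii}=\tau_0-\tau_1$, and $W_{ij}=[(i,j)\in E]$ for $i\neq j$.
All changes are regular.
\end{proof}

\begin{theorem}\label{thm:tame}
If the rules of the agents form a tame set, then every partisan run on an
undirected network settles by time $O(n+|E|)$. The implied constant is absolute.
\end{theorem}

\begin{proof}
Let $k_i$ be the margin or quorum of $i$. Replacing it by
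$\min(k_i,\deg(i)+1)$ does not affect the run.

\emph{Margin rules.} Equation~\eqref{eq:voice} becomes
$x_i(t+1)=[f-e+(2k_i-1)x_i(t)\ge k_i]$. Apply Lemma~\ref{lem:energy} to $y=x$,
with $W_{ii}=2k_i-1$, with $W_{ij}=1$ for friends and $-1$ for enemies, and with
all other entries $0$. All changes are regular.

\emph{Unanimity rules.} Now $i$ starts if and only if $e=0$ and $f\ge k_i$, and
she stops if and only if $f=0$ and $e\ge k_i$. We claim:
\begin{quote}
$(*)$ An agent who speaks at times $t$ and $t+1$ speaks at all later times.
\end{quote}
Let $i$ be such an agent. If a friend of $i$ speaks at time $t$, then neither of
the two can ever stop. Otherwise fewer than $k_i$ enemies of $i$ speak at time
$t$. While $i$ speaks, none of her enemies can start. The number of her speaking
enemies therefore stays below $k_i$, and she never stops. This proves $(*)$.

Say that $i$ \emph{flashes} at $t$ if $x_i(t)=1$ and $x_i(t+1)=0$, and let
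$y_i(t)$ indicate this event. We apply Lemma~\ref{lem:energy} to $y$, taking for
$W$ the adjacency matrix of the friendly edges.

Suppose that $i$ flashes at $t+2$. By $(*)$ she is silent at $t+1$, so at least
$k_i$ of her friends speak at $t+1$. As she stops at once, none of her friends
speaks at $t+2$. Hence at least $k_i$ of her friends flash at $t+1$. Every
change with $y_i(t+2)=1$ is therefore regular.

In an irregular change $(i,t)$, then, agent $i$ flashes at $t$ but not at $t+2$,
while at least $k_i$ of her friends speak at $t+1$. There are two possibilities.
If no enemy of $i$ speaks at $t+1$, then $i$ speaks at $t+2$. She does not flash
there, so by $(*)$ she speaks forever. If some enemy $j$ speaks at $t+1$, then
$j$ already spoke at $t$, because $j$ could not start while hearing $i$. By
$(*)$, agent $j$ speaks forever, and $i$ never starts again. In both cases $t$
is the last flash of $i$. So each agent has at most one irregular change, and
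$y$ has $O(n+|E|)$ changes.

Finally, $x_i(t)=y_i(t)+x_i(t)x_i(t+1)$, and the last product is nondecreasing
in $t$ by $(*)$. Hence $x$ has at most $2n$ more changes than $y$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Computational complexity}\label{sec:complexity}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Until Section~\ref{sec:dichotomy} we fix a set of rules $\Gamma$ that is not
tame. It contains a rule $\theta$ that is not a margin rule, and in particular
$\theta(0)<\infty$. It also contains a rule $\eta$ that is not a unanimity rule,
which means that $\eta(1)<\infty$. For some $a\in\nat$, one of the following
holds.
\begin{description}[nosep]
\item[Case 1.] $\theta(a)<\infty$ and $\theta(a+1)=\infty$.
\item[Case 2.] $\theta$ is finite everywhere and $\theta(a+1)\ge\theta(a)+2$.
\item[Case 3.] $\theta$ is finite everywhere and $\theta(a+1)=\theta(a)$.
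\end{description}
We fix one such case and value of $a$, and in Cases 2 and 3 we choose
$\eta=\theta$. Put
\[
k=\theta(a),\qquad K=\eta(1).
\]
Then $k\ge1$, and $k\ge2$ in Case 3.

The step of $\theta$ from $a$ to $a+1$ lets an agent react to one neighbour
while ignoring another, and so gives a direction to an undirected edge. We use
it to simulate a cellular automaton by an idealised circuit. We then realise the
circuit as a partisan run, and add a mechanism that turns acceptance into
consensus.

\subsection{Ring automata}

Fix a finite alphabet $\Sigma$ and a map $g:\Sigma^2\to\Sigma$. Constants may
depend on $\theta,\eta,a,\Sigma$ and $g$. Let $m\ge4$ be a power of two. The
\emph{ring automaton} has cells $c\in\mathbb Z_m$ and evolves from a word
$z(0)\in\Sigma^{\mathbb Z_m}$ by
\[
z_c(s+1)=g\bigl(z_{c-1}(s),z_c(s)\bigr).
\]

We describe it by a directed graph, the \emph{net}. For $\alpha,\beta\in\Sigma$,
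cell $c$ has \emph{places} $L(c,\alpha)$ and $R(c,\beta)$, and a
\emph{transition} $T(c,\alpha,\beta)$. This transition has incoming arcs from
its \emph{inputs} $L(c,\alpha)$ and $R(c,\beta)$. It has outgoing arcs to its
\emph{outputs} $L(c+1,g(\alpha,\beta))$ and $R(c,g(\alpha,\beta))$.

At step $s$, the places $L(c,z_{c-1}(s))$ and $R(c,z_c(s))$ are \emph{marked},
and the transition $T(c,z_{c-1}(s),z_c(s))$ \emph{fires}. So exactly one
transition of each cell fires at each step, and:
\begin{enumerate}[nosep,label=(N\arabic*)]
\item a transition fires at step $s$ if and only if both its inputs are marked
at step $s$;
\item a place is marked at step $s+1$ if and only if it is an output of a
transition that fires at step $s$.
\end{enumerate}

\subsection{Circuits}

\begin{definition}[circuit]
A \emph{circuit} is an undirected bipartite graph with sides $V_0$ and $V_1$,
whose edges are labelled friendly or hostile. Each vertex $v$, called a
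\emph{gate}, has a rule $\theta_v$, a \emph{rest state} $\rho_v\in\{0,1\}$ and
\emph{offsets} $(\varphi_v,\varepsilon_v)\in\nat^2$. The gates of
$V_{t\bmod 2}$ are \emph{active} at time $t$ and have \emph{values}
$y_v(t)\in\{0,1\}$. The values at time $0$ are given, and a gate that is active
at time $t+1$ has the value
\begin{equation}\label{eq:circuit}
y_v(t+1)=F_{\theta_v}(\rho_v,\ \varphi_v+f,\ \varepsilon_v+e),
\end{equation}
where $f$ and $e$ count its friends and enemies of value $1$ at time $t$.
\end{definition}

A circuit \emph{simulates} the ring automaton if there is an integer $r\ge1$
with the following property. Every transition $T$ has an \emph{indicator}: a
gate with rest state $0$ that, for some $r_T\ge0$, has value $1$ exactly at the
times $rs+r_T$ such that $T$ fires at step $s$.

\paragraph{The circuit in Case 1.}
All rest states are $0$. For each vertex $v$ of the net, put $K$ \emph{main
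gates} $v^1,\dots,v^K$ in $V_0$, with rule $\theta$ and offsets $(k,a)$. For
each arc $u\to v$, put $K$ \emph{relays} in $V_1$, with rule $\eta$ and offsets
$(0,0)$. The $j$-th of these relays is a friend of $u^1,\dots,u^K$ and an enemy
of $v^j$. At time $0$, the main gates of every place have value $1$, and those
of a transition have value $1$ if and only if it fires at step $0$.

\begin{lemma}\label{lem:case1}
In Case 1, this circuit simulates the ring automaton.
\end{lemma}

\begin{proof}
A main gate computes $[k+f\ge\theta(a+e)]=[e=0]$. Suppose that
$u^1,\dots,u^K$ have a common value. A relay on an arc leaving $u$ then has
$f\in\{0,K\}$ and $e\le1$, so its next value $[f\ge\eta(e)]$ is this common
value. By induction, the main gates of each vertex $v$ have a common value
$y_v(t)$ at even times, and
\[
y_v(t+2)=[\,y_u(t)=0\text{ for every arc }u\to v\,].
\]
Suppose that at time $4s$ all places have value $1$, and the transitions of
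value $1$ are those firing at step $s$. At time $4s+2$ all transitions have
value $0$, and by (N2) the places of value $0$ are those marked at step $s+1$.
By (N1), the supposition then holds for $s+1$. Any relay on an arc leaving $T$
is therefore an indicator of $T$, with $r=4$ and $r_T=1$.
\end{proof}

\paragraph{The circuit in Cases 2 and 3.}
Here a gate may be able to ignore only one neighbour, so we avoid duplicating
signals. We use three kinds of gates, all with rule $\theta$.
\begin{center}
\begin{tabular}{l|ccc|ccc}
 & \multicolumn{3}{c|}{Case 2} & \multicolumn{3}{c}{Case 3}\\
 & rest & offsets & value & rest & offsets & value\\\hline
copier  & $1$ & $(a,k)$   & $f$   & $0$ & $(k-1,a)$ & $f$\\
negator & $0$ & $(k,a)$   & $1-e$ & $1$ & $(a,k-1)$ & $1-e$\\
join    & $0$ & $(k-1,a)$ & $[f\ge1,\ e=0]$ & $0$ & $(k-2,a)$ & $[f=2]$
\end{tabular}
\end{center}
The stated values follow by substitution in \eqref{eq:circuit}. They are valid
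for $f,e\le1$ in the first two rows, and for $f\le2$, $e\le1$ in the last.

Every gate has an \emph{idle value}, which is unrelated to its rest state. An
active gate is \emph{excited} when its value differs from its idle value. Joins
have idle value $0$. We write $\Cg_b$ and $\Ng_b$ for a copier and a negator
with idle value $b$. A \emph{wire} is a path whose gates follow, from first to
last, the periodic pattern
\[
\cdots\ \Cg_0\ \xrightarrow{\text{hostile}}\ \Ng_1\
\xrightarrow{\text{friendly}}\ \Cg_1\ \xrightarrow{\text{hostile}}\ \Ng_0\
\xrightarrow{\text{friendly}}\ \Cg_0\ \cdots
\]
The arrows only serve to name predecessors and successors; the edges are
undirected.

Let $o_c\in\{0,1,2,3\}$ be the residue of $c$ modulo $4$. Replace every
transition of the net by a join, and every place by a wire, as follows.
\begin{center}
\begin{tabular}{l|ccc}
place & number of gates & first gate & last gate\\\hline
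$L(c,\alpha)$ & $7+o_c-o_{c-1}\in\{4,8\}$ & $\Cg_0$ & $\Ng_0$\\
$R(c,\beta)$, Case 2 & $7$ & $\Cg_0$ & $\Cg_1$\\
$R(c,\beta)$, Case 3 & $7$ & $\Ng_1$ & $\Ng_0$
\end{tabular}
\end{center}
The predecessors of a join are the last gates of its two inputs, and its
successors are the first gates of its two outputs. These edges are labelled in
the same way as the edges inside wires. Namely, a copier is a friend of its
predecessors and an enemy of its successors, and the opposite holds for a
negator.

Give a join \emph{position} $0$, and number the gates of a wire $1,2,\dots$
backwards from its last gate. A gate in position $j$ that comes from a
transition or place of cell $c$ is put on the side $(o_c-j)\bmod 2$. The wire
lengths make the graph bipartite. The intended behaviour is:
\begin{quote}
$(**)$ A gate in position $j$ of cell $c$ is excited at time $t$ if and only if
$t=8s+o_c-j$ for a step $s\ge0$ at which its transition fires or its place is
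marked.
\end{quote}
We choose the initial values so that $(**)$ holds for $t=0$.

\begin{lemma}\label{lem:case23}
In Cases 2 and 3, statement $(**)$ holds for all $t\ge0$. Hence the circuit
simulates the ring automaton, with the joins as indicators.
\end{lemma}

\begin{proof}
Assume $(**)$ at time $t$, and consider a gate that is active at time $t+1$.

Suppose first that it lies on a wire. If it has several predecessors, they are
joins of a single cell, and at most one of them has value $1$. The same is true
of its successors. So $f,e\le1$ and the table of gates applies. The gate ignores
its successors, and by the choice of idle values it is excited at $t+1$ if and
only if a predecessor is excited at $t$. This gives $(**)$ for all but the first
gate of a wire.

For the first gate, in position $j$ of cell $c$, the predecessors belong to the
cell $c'=c$ for an $R$-wire and $c'=c-1$ for an $L$-wire. The wire lengths
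satisfy
\begin{equation}\label{eq:timing}
8(s+1)+o_c-j=(8s+o_{c'})+1 .
\end{equation}
So $(**)$ follows from (N2). Step $0$ makes no demand on this gate, because
$o_c-j<0$.

Suppose now that the gate is a join of cell $c$. Its predecessors can be excited
only when $t\equiv o_c-1\pmod 8$. By \eqref{eq:timing}, its successors can be
excited only when $t\equiv o_c+1\pmod 8$. So either both successors or both
predecessors are idle.

If both successors are idle, let $\xi_L,\xi_R\in\{0,1\}$ indicate whether the
predecessors on the $L$-wire and the $R$-wire are excited. Then
$(f,e)=(\xi_L,1-\xi_R)$ in Case 2, and $(f,e)=(\xi_L+\xi_R,1)$ in Case 3. In
both cases the new value is $\xi_L\xi_R$.

If both predecessors are idle, then $f\le2$ and $e=1$ in Case 2, while $f\le1$
and $e\le1$ in Case 3. In both cases the new value is $0$.

Thus the join is excited at $t+1$ if and only if both its predecessors are
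excited at $t$, and $(**)$ follows from (N1).
\end{proof}

In all three cases the circuit has a bounded number of gates per cell, and its
edges join gates of equal or consecutive cells. In particular, its degree is
bounded.

\subsection{From circuits to networks}

Agents have no offsets, and do not return to a rest state by themselves. We
supply both features with clocks.

A \emph{clock} consists of four groups $Z_{\pi,\sigma}$, for
$\pi,\sigma\in\{0,1\}$, each of $K$ vertices with rule $\eta$. The vertices of
$Z_{\pi,\sigma}$ have \emph{parity} $\pi$. Every vertex of $Z_{0,\sigma}$ is a
friend of every vertex of $Z_{1,\sigma}$, and every vertex of $Z_{\pi,0}$ is an
enemy of every vertex of $Z_{\pi,1}$. To give a gate a \emph{port}, we take a
new clock and connect one of its vertices, the port, to the gate. We are free to
choose the parity of the port and the label of this edge.

Let $D$ be one more than the maximum degree of the circuit. A gate $v\in V_\pi$
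receives $\varphi_v$ friendly and $\varepsilon_v$ hostile ports of parity
$1-\pi$. It also receives the following ports of parity $\pi$.
\begin{center}
\begin{tabular}{l|cc}
gate & friendly & hostile\\\hline
Case 1, main gate & $0$ & $\theta(0)$\\
Case 1, relay & $0$ & $K$\\
Cases 2 and 3, rest state $0$ & $\theta(0)$ & $\theta(\theta(0)+D)$\\
Cases 2 and 3, rest state $1$ & $\theta(D)$ & $0$
\end{tabular}
\end{center}
All these numbers are finite.

The labels of the resulting graph need not come from a division into two camps,
so we pass to its double cover \cite{Zaslavsky}. Each vertex $v$ gives two
agents, $(v,0)\in\N_0$ and $(v,1)\in\N_1$, with the rule of $v$. For
$b\in\{0,1\}$, a friendly edge $uv$ gives an edge between $(u,b)$ and $(v,b)$,
and a hostile edge $uv$ gives an edge between $(u,b)$ and $(v,1-b)$. Each copy
of $v$ is then a friend of one copy of each friend of $v$, and an enemy of one
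copy of each enemy of $v$. We call this network the \emph{core}.

The core is \emph{in phase} at time $t$ if the clock agents who speak are
exactly those of parity $t\bmod2$, and both copies of every inactive gate are in
its rest state. We start the core in phase, with both copies of each $v\in V_0$
in state $y_v(0)$. These states determine the initial opinions.

\begin{lemma}\label{lem:core}
The partisan run of the core has the following properties.
\begin{enumerate}[nosep,label=$(\roman*)$]
\item Any configuration that is in phase at time $t$ is followed by one that is
in phase at time $t+1$. This remains true if a copy of an indicator hears one
additional friend.
\item Whenever a gate $v$ is active, both its copies are in state $y_v(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $(i)$ we use \eqref{eq:force} and \eqref{eq:voice}; here $f$ and $e$ count
all speaking neighbours, including ports. A clock agent has at most one
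neighbour that is not a clock agent. If she speaks, then $e\ge K$ and $f\le1$,
so $e\ge\eta(f)$ and she stops. If she is silent, then $f\ge K$ and $e\le1$, so
she starts.

Consider a copy of a gate that is active at time $t$. Its neighbouring gates are
in their rest states, and its speaking ports are those in the last table. In
Case 1 all rest states are $0$. A main gate has $f=0$ and $e\ge\theta(0)$. A
relay has $f\le1$, counting the additional friend, and $e\ge\eta(1)$. Both move
to state $0$. In Cases 2 and 3, a gate with rest state $0$ has
$f\le\theta(0)+D$, again counting the additional friend, and so
$e\ge\theta(f)$. A gate with rest state $1$ has $e\le D$, and so
$f\ge\theta(e)$. Every active gate therefore moves to its rest state.

For $(ii)$, a copy of a gate $v$ that is inactive at time $t$ is in state
$\rho_v$, and hears $\varphi_v$ friendly and $\varepsilon_v$ hostile ports. By
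induction, its update \eqref{eq:voice} coincides with \eqref{eq:circuit}.
\end{proof}

\subsection{Forcing consensus}

Fix a transition $T$ with indicator $w$. We extend the core by an \emph{alarm},
all of whose agents are in $\N_1$ and use the rule $\eta$.

Let $D'$ be the maximum degree of the core. Choose an integer $M>D'$ that is at
least as large as every finite number among $\theta(j)$ and $\eta(j)$ for
$j\le D'$. Give each core agent of $\N_0$ her own $M$ new neighbours, called
\emph{heralds}. Add a complete binary tree with all leaves at the same depth
$h$, and connect each herald to $K$ leaves, using no leaf twice. Give each tree
node $\eta(0)-1$ \emph{pendant} neighbours of its own. Finally, connect the root
to $(w,1)$. Initially the pendant agents speak, while tree nodes and heralds are
silent.

\begin{lemma}\label{lem:alarm}
If $T$ never fires, then the core evolves as in Lemma~\ref{lem:core}, and the
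partisan run never reaches a consensus and is not eventually constant. If $T$
first fires at step $s$, then the run reaches the profile $(1,\dots,1)$ and
stays there, and it does not reach it before time $s$.
\end{lemma}

\begin{proof}
Pendant agents and tree nodes have no enemies, so they never stop. A tree node
starts exactly when one of its non-pendant neighbours speaks. A herald stays
silent while her leaves are silent, since they are her only friends.

If $T$ never fires, it follows by induction that $(w,1)$, the tree nodes and the
heralds are always silent, and that the core is undisturbed. The two copies of a
clock vertex then hold opposite opinions, which change in every round.

Otherwise, let $t_0\ge s$ be the first time at which $(w,1)$ speaks. The tree
nodes at depth $j$ first speak at time $t_0+1+j$. A herald has one enemy and
$K=\eta(1)$ friends. So all heralds first speak at time $t_1=t_0+h+2$, and by
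\eqref{eq:force} they speak forever. Before $t_1$, the only alarm agent heard in
the core is the root. By Lemma~\ref{lem:core}$(i)$ the core is in phase up to
and including time $t_1$. In particular, there is no consensus up to that time.

From time $t_1$ on, every agent $i\in\N_0$ has $e\ge M>f$, so she cannot start.
If she speaks at $t_1$, then $\theta_i(f)$ is finite at that time. This is clear
in Cases 2 and 3. In Case 1 it holds because the core is in phase, so that a
speaking gate in $\N_0$ has $f=0$ and a speaking clock agent has $f\le1$. Hence
$e\ge M\ge\theta_i(f)$, and $i$ stops. All of $\N_0$ is therefore silent from
time $t_1+1$ on.

From then on, an agent $i\in\N_1$ never stops, and she starts as soon as she
hears $\theta_i(0)$ friends. The clock agents in $\N_1$ are not adjacent to the
alarm, so at time $t_1+1$ those of the appropriate parity still speak. As
$K\ge\eta(0)$, all of them speak at $t_1+2$. Every gate other than a relay has
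at least $\theta(0)$ friendly ports, so its copy in $\N_1$ speaks at $t_1+3$.
Every relay has $K$ main gates as friends, so its copy in $\N_1$ speaks at
$t_1+4$. Now all of $\N_1$ speaks and all of $\N_0$ is silent, forever. This is
the profile $(1,\dots,1)$.
\end{proof}

\begin{lemma}\label{lem:size}
The core and the alarm can be built in time polynomial in $m$ so that the
network has $O(m)$ agents, bounded degree and bounded treewidth.
\end{lemma}

\begin{proof}
Assign every core agent and herald to the cell of the gate for which she was
introduced. Each cell receives a bounded number of agents. Choose a constant
$h_0$ such that $2^{h_0}$ leaves suffice for the heralds of any cell, and take
$h=h_0+\log_2m$. Assign the $m$ bottom subtrees of height $h_0$ to the cells in
order, and let each herald use leaves of her own cell. This gives the bounds on
size and degree.

Group each cell with its subtree, let each remaining tree node form a group of
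its own, and put pendant agents in the group of their tree node. The groups have
bounded size. The graph on the groups is contained in a binary tree together
with a cycle through its leaves in order, which has treewidth at most $3$, plus
one edge from the root. So the network has bounded treewidth.
\end{proof}

\subsection{The dichotomy}\label{sec:dichotomy}

For a set of rules $\Gamma$, consider the following problems. The input consists
of an undirected network, a rule from $\Gamma$ for each agent, an initial
profile and a coalition $J\subseteq\N$. A rule is given by the values
$\min(\theta_i(j),n)$ for $j<n$; that it comes from $\Gamma$ is a promise.
\begin{description}[nosep]
\item[\normalfont\textsc{Winning}$(\Gamma)$.] Given also a positive
$\mathsf{LTL}$ formula $\gamma$, does $J$ have a winning strategy for $\gamma$?
\item[\normalfont\textsc{Convergence}$(\Gamma)$.] Is the partisan run with
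$\N_1=J$ eventually constant?
\end{description}

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a set of rules, and consider undirected networks whose agents
use rules from $\Gamma$.
\begin{enumerate}[label=$(\roman*)$]
\item If $\Gamma$ is tame, then every partisan run enters a cycle of length at
most two within $O(n+|E|)$ rounds, and both problems can be solved in polynomial
time.
\item If $\Gamma$ is not tame, then both problems are PSPACE-complete, and
$\textsc{Winning}(\Gamma)$ is PSPACE-hard already for the consensus goal
$\gamma^+$. For infinitely many $n$ there are partisan runs whose least eventual
period is $2^{\Omega(n)}$. For infinitely many $n$ there are also games in which
a coalition can force consensus on $1$, but needs $2^{\Omega(n)}$ rounds to do
so. All these lower bounds hold on networks of bounded degree and bounded
treewidth. The constants depend only on $\Gamma$.
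\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:game}$(ii)$, \textsc{Winning} asks whether the partisan run
with $\N_1=J$ satisfies $\gamma$.

$(i)$ By Theorem~\ref{thm:tame}, the run consists of a prefix of length
$O(n+|E|)$ and a loop of length at most two. We compute both, and evaluate the
subformulas of $\gamma$ at each of their positions.

$(ii)$ Profiles have $n$ bits and $\Phi$ is computable in polynomial time. The
run converges if and only if $\B(2^n+1)=\B(2^n)$, which can be tested in
polynomial space. Whether it satisfies $\gamma$ can be tested in polynomial
space by exploring its product with the automaton of $\gamma$ on the fly
\cite{VardiWolper}.

For hardness, fix a deterministic one-tape Turing machine that recognises a
PSPACE-complete language in polynomial space, and whose initial state is not
accepting. Write its configurations as words over a finite alphabet $\Lambda$,
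attaching the state to the scanned symbol. The next symbol in a position is a
function $\lambda:\Lambda^3\to\Lambda$ of the symbols in that position and its
two neighbours. Let $\Sigma$ be the disjoint union of $\Lambda$, $\Lambda^2$ and
$\{\top\}$. For $\alpha,\beta,\zeta\in\Lambda$ define
\[
g(\alpha,\beta)=\langle\alpha,\beta\rangle,\qquad
g(\langle\alpha,\beta\rangle,\langle\beta,\zeta\rangle)
=\lambda(\alpha,\beta,\zeta),
\]
except that the second value is replaced by $\top$ if it carries the accepting
state. Let $g$ return $\top$ whenever one of its arguments is $\top$, and define
it arbitrarily elsewhere.

Given an input, choose a polynomially bounded power of two $m\ge4$ that exceeds
the space used, and let $z(0)$ be the initial configuration padded with blanks.
Until acceptance, two steps of the ring automaton perform one step of the
machine and rotate the ring by one cell. Once $\top$ appears, it fills the ring.
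So $T=T(0,\top,\top)$ fires at some step if and only if the machine accepts.

Build the core, and the alarm for $T$. By Lemmas~\ref{lem:case1}
to~\ref{lem:alarm}, if the machine accepts, then the partisan run converges and
satisfies $\gamma^+$. If it does not accept, then the run does neither. By
Lemma~\ref{lem:size}, this is a polynomial-time reduction to both problems, with
bounded degree and treewidth.

Next, apply the same construction to a machine that never accepts, and forever
increments a binary counter modulo $2^{m-2}$ between two end markers. The ring
visits at least $2^{m-2}$ different words infinitely often, so its least
eventual period is at least $2^{m-2}$. If the partisan run has eventual period
$\ell$, then it also has eventual period $r\ell$. Reading the indicators shows
that the ring has eventual period $\ell$. Thus $\ell\ge2^{m-2}$, while $n=O(m)$.

Finally, let the counter start at zero and let the machine accept when it
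overflows. By Lemma~\ref{lem:alarm}, the partisan run reaches $(1,\dots,1)$, but
not before time $2^{m-2}$. Reaching this profile by a given time is an
increasing goal. By Theorem~\ref{thm:game}$(ii)$, the coalition $\N_1$ can force
consensus on $1$, and cannot force it before time $2^{m-2}$.
\end{proof}

In particular, the two most familiar rules are singled out by their behaviour
under strategic disclosure.

\begin{corollary}
Let all agents use one rule $\theta$ with $\theta(0)=1$, so that a single
unopposed voice is convincing. Then all partisan runs on undirected networks
have eventual period at most two if and only if $\theta$ is simple majority or
simple unanimity.
\end{corollary}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions and future work}\label{sec:conclusions}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

With one issue and partisan goals, a game of influence is easy to play, since an
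equilibrium strategy needs no knowledge of the network. Whether its outcome on
undirected networks is easy to predict depends on the aggregation rules. Among
the anonymous, neutral and monotone rules that ignore silence, margin rules and
unanimity rules, each family taken on its own, are the only ones that keep the
period-two law.

The complexity comes from the ability to hide an opinion without being able to
falsify it. Under full disclosure, all our rules obey the period-two law
(Proposition~\ref{prop:full}). If lying were allowed, the argument of
Theorem~\ref{thm:game} would let each agent always announce the opinion of her
camp. Everybody would then hear the same voices in every round, and by
monotonicity opinions would be constant after one round.

Two of our assumptions cannot be dropped. First, updates are simultaneous. If
partisans update one at a time, every change raises the number of friendly edges
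between speakers minus the number of hostile ones, so only $O(|E|)$ changes can
occur. Second, silent neighbours are ignored. If a partisan yields only to more
than half of \emph{all} her neighbours, then she can change in at most one
direction.

Several questions remain open. One is to classify rules that are biased towards
one opinion, or that give silence an intermediate weight. Another is the
complexity of our problems on trees, which bounded treewidth does not settle.
Finally, with several issues the agents of \cite{GLP2016} can change the
visibility of only one opinion per round. Partisans must then choose which issue
to attend to, and Theorem~\ref{thm:game} no longer applies.

\begin{thebibliography}{99}
\small

\bibitem{Aranda}
J.~Aranda, J.~F. D\'iaz, D.~Gaona and F.~Valencia.
The sound of silence in social networks. arXiv:2410.19685, 2024.

\bibitem{Barrett}
C.~L. Barrett, H.~B. Hunt III, M.~V. Marathe, S.~S. Ravi, D.~J. Rosenkrantz and
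R.~E. Stearns. Complexity of reachability problems for finite discrete dynamical
systems. \emph{Journal of Computer and System Sciences}, 72, 2006.

\bibitem{Belardinelli}
F.~Belardinelli, U.~Grandi, A.~Herzig, D.~Longin, E.~Lorini, A.~Novaro and
L.~Perrussel. Relaxing exclusive control in Boolean games. In
\emph{Proceedings of TARK}, 2017. arXiv:1707.08736.

\bibitem{Chistikov}
D.~Chistikov, G.~Lisowski, M.~Paterson and P.~Turrini.
Convergence of opinion diffusion is PSPACE-complete. In
\emph{Proceedings of AAAI}, 2020. arXiv:1912.09864.

\bibitem{FredkinToffoli}
E.~Fredkin and T.~Toffoli. Conservative logic.
\emph{International Journal of Theoretical Physics}, 21, 1982.

\bibitem{Gaisbauer}
F.~Gaisbauer, E.~Olbrich and S.~Banisch. The dynamics of opinion expression.
arXiv:1912.12631.

\bibitem{GolesEtAl1985}
E.~Goles, F.~Fogelman-Souli\'e and D.~Pellegrin. Decreasing energy functions as
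a tool for studying threshold networks.
\emph{Discrete Applied Mathematics}, 12, 1985.

\bibitem{GolesEtAl2023}
E.~Goles, P.~Montealegre, M.~R\'ios-Wilson and S.~Sen\'e. Dynamical stability of
threshold networks over undirected signed graphs. arXiv:2309.01854, 2023.

\bibitem{GolesEtAl2016}
E.~Goles, P.~Montealegre, V.~Salo and I.~T\"orm\"a. PSPACE-completeness of
majority automata networks. \emph{Theoretical Computer Science}, 609, 2016.

\bibitem{GolesOlivos}
E.~Goles and J.~Olivos. Periodic behaviour of generalized threshold functions.
\emph{Discrete Mathematics}, 30:187--189, 1980.

\bibitem{GLNP2017}
U.~Grandi, E.~Lorini, A.~Novaro and L.~Perrussel. Strategic disclosure of
opinions on a social network. In \emph{Proceedings of AAMAS}, 2017.

\bibitem{GLNP2021}
U.~Grandi, E.~Lorini, A.~Novaro and L.~Perrussel. Games of influence.
\emph{Journal of Logic and Computation}, 31, 2021.

\bibitem{GLP2015}
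U.~Grandi, E.~Lorini and L.~Perrussel. Propositional opinion diffusion. In
\emph{Proceedings of AAMAS}, 2015.

\bibitem{GLP2016}
U.~Grandi, E.~Lorini and L.~Perrussel. Strategic disclosure of opinions on a
social network. arXiv:1602.02710, 2016.

\bibitem{Haslegrave}
J.~Haslegrave and C.~Cannings. Majority dynamics with one nonconformist.
\emph{Discrete Applied Mathematics}, 219:32--39, 2017.

\bibitem{Llamazares}
B.~Llamazares. The forgotten decision rules: majority rules based on difference
of votes. \emph{Mathematical Social Sciences}, 51, 2006.

\bibitem{May}
K.~O. May. A set of independent necessary and sufficient conditions for simple
majority decision. \emph{Econometrica}, 20, 1952.

\bibitem{Milgrom}
P.~R. Milgrom. Good news and bad news: representation theorems and applications.
\emph{Bell Journal of Economics}, 12, 1981.

\bibitem{Munif}
H.~Munif, A.~Couthures, V.~S. Varma, S.~Lasaulce and T.~Ba\c{s}ar.
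Network-induced strategic communication in opinion dynamics.
arXiv:2607.16036, 2026.

\bibitem{Orponen}
P.~Orponen. The computational power of discrete Hopfield nets with hidden units.
\emph{Neural Computation}, 8, 1996.

\bibitem{PoljakSura}
S.~Poljak and M.~S\r{u}ra. On periodical behaviour in societies with symmetric
influences. \emph{Combinatorica}, 3, 1983.

\bibitem{RiosWilson}
M.~R\'ios-Wilson and G.~Theyssier. On symmetry versus asynchronism: at the edge
of universality in automata networks. arXiv:2105.08356, 2021.

\bibitem{Shin}
H.~S. Shin. Disclosures and asset returns. \emph{Econometrica}, 71, 2003.

\bibitem{VardiWolper}
M.~Y. Vardi and P.~Wolper. An automata-theoretic approach to automatic program
verification. In \emph{Proceedings of LICS}, 1986.

\bibitem{Zaslavsky}
T.~Zaslavsky. Signed graphs. \emph{Discrete Applied Mathematics}, 4, 1982.

\end{thebibliography}

\end{document}
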